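# Non-Monotone Belief Aggregation with Automated Market Makers

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the limiting price in a binary prediction market is increasing in each trader's belief, when myopic risk-averse traders interact repeatedly with a market maker in a given order. For every smooth, strictly convex cost function with bounded loss, and every smooth risk-averse utility with infinite marginal utility at zero, there are two-trader markets in which greater optimism lowers the price. Under log utility and the logarithmic market scoring rule, monotonicity holds for all orders once liquidity exceeds a sufficiently large multiple of the total budget. In thinner markets of this kind it can fail completely. Suppose that $n$ traders with equal budgets are divided almost evenly between two beliefs, and that liquidity diverges but is $o(n/\log n)$. Let a fixed number of designated traders hold any beliefs between these two. By choosing the order and the beliefs of a vanishing fraction of the others, one can make the limiting price approximate a continuous function of the designated beliefs uniformly, if and only if its values lie in an explicit interval.

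**Keywords** Prediction markets · Automated market makers · Opinion pools · Monotonicity

## 1 Introduction

An organization that runs a prediction market is using it as a rule for combining opinions. The least one might ask of such a rule is that it respond in the right direction. If one participant comes to think an event more likely, and nothing else changes, the forecast should not fall. Means and medians have this property, and it is taken for granted whenever a rise in price is read as a rise in optimism.

Sethi and Vaughan (2016) study a market in which risk-averse traders with fixed beliefs and finite budgets return repeatedly to an automated market maker. They prove that the price converges and observe that the limit depends on the order of trade. In their simulations the limit is close to a weighted average of beliefs. Once the order is fixed, however, the limit is a function of beliefs, and one can ask what kind of function it is.

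We show first that it need not be increasing, whichever cost function and utility satisfying our assumptions are used. Two alternating traders suffice. An optimist who is nearly certain spends his cash at once, and can do little when his opponent drives the price down. A more moderate optimist keeps a reserve and ends up moving the price further. Under log utility and the logarithmic market scoring rule (LMSR), raising one belief can take the limiting price from nearly one to nearly zero.

Our remaining results concern log utility and the LMSR. If liquidity is a large enough multiple of the total budget, the limit is increasing in every belief for every order. A requirement proportional to the total budget cannot be avoided.

Our main result describes what can happen with less liquidity. We consider $n$ traders with equal budgets, divided almost evenly between two beliefs, with liquidity that diverges but is $o(n/\log n)$. A few designated traders may hold any beliefs between these two. The only restriction on how the limiting price can depend on their beliefs is an interval of values, which follows from feasibility and the fact that trade is voluntary. Every continuous function with values in this interval is approximated uniformly under a suitable order, given suitable beliefs for a vanishing fraction of the other traders. The order is chosen without knowledge of the designated beliefs. In a sufficiently polarized market, one trader among arbitrarily many can thus be made a dictator whose belief becomes the price, or one whose belief is always reversed.

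The closest earlier work interprets prices as pooled opinions. In competitive equilibrium the price is a budget-weighted mean of beliefs under log utility (Pennock 1999; Beygelzimer et al. 2012), and a quantile under risk neutrality (Manski 2006). Chakraborty and Das (2015) show that, under regularity conditions, a market scoring rule visited once by each risk-averse trader acts as a monotone opinion pool. Our results show that this property does not survive repeated access.

Repeated access has been studied by Frongillo and Reid (2015) for traders without wealth effects, and by Tarnaud (2019) for two traders. Yu et al. (2022) prove convergence to a Pareto optimum with many outcomes. They obtain a geometric mean of beliefs under exponential utility, and a law of large numbers under constant relative risk aversion with random arrivals. We are not aware of an earlier characterization of the functions that the limit can approximate when there are wealth effects.

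The power of sequencing to select an outcome is familiar from voting (McKelvey 1976) and exchange (Schecter 1977). There the sequence is tailored to known preferences, whereas here one order must serve a continuum of belief profiles. Nakshatri et al. (2021) build synthetic markets that approximate binary functions of a feature vector, which all agents observe and respond to through designed purchase rules. Our traders all maximize expected log wealth, and each input is the belief of just one of them. Our construction exploits the growth of rebalanced portfolios under oscillating prices, as in Cover (1991).

## 2 The Model

We use the model of Sethi and Vaughan (2016), with curvature assumptions made strict. A security pays one dollar if an event occurs. Trader $i\in\{1,\dots,n\}$ assigns the event probability $p_i\in(0,1)$ and has budget $y_i>0$. Let $Y=\sum_i y_i$. His portfolio $(a_i,c_i)$ records his wealth if the event does and does not occur. Thus $c_i$ is cash and $z_i=a_i-c_i$ is his holding of the security. Initially $a_i=c_i=y_i$, and both must remain non-negative.

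The market maker charges $C(q')-C(q)$ to move the quantity sold from $q$ to $q'$. The price is $C'(q)$, and the initial price is $p_0=C'(0)$.

**Assumption 1** $C$ is smooth, with $0<C'<1$ and $C''>0$. The worst-case loss $y_0=\sup_q\max\{q-C(q)+C(0),\,C(0)-C(q)\}$ is finite.

In period $t$, trader $k(t)$ makes the trade that maximizes $p_iu(a_i)+(1-p_i)u(c_i)$, where $i=k(t)$. He leaves the market at quantity $q_t$ and price $\pi_t$.

**Assumption 2** $u$ is smooth on $(0,\infty)$, with $u'>0$, $u''<0$, and $u'(w)\to\infty$ as $w\to0$.

**Assumption 3** The waiting times of all traders under the order $k$ are bounded.

Under these assumptions $\pi_t$ converges to a limit $\bar\pi$ (Sethi and Vaughan 2016, Theorem 1). We hold the order fixed as beliefs vary, and call the market *monotone* if $\bar\pi$ is non-decreasing in each $p_i$.

Define the *valuation* of trader $i$ by
$$v_i=\frac{p_iu'(a_i)}{p_iu'(a_i)+(1-p_i)u'(c_i)}.$$
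Initially $v_i=p_i$. The following restates Lemmas 3 and 5 of Sethi and Vaughan in these terms. All proofs are in the Appendix.

**Lemma 1** *A trade brings the price and the trader's valuation to a common value between their previous values. Hence an interval containing the price and the valuations of a set of traders continues to contain them as long as only these traders trade.*

In particular, if two traders alternate and $\pi_2\le\pi_1$, then $\pi_4\le\bar\pi\le\pi_3$.

Write $\sigma(x)=x(1-x)$ and $\lambda(x)=\log(x/(1-x))$. The LMSR with liquidity $b$ has cost function $C(q)=b\log(1-p_0+p_0e^{q/b})$ (Hanson 2003). A *log market* is an LMSR market with $u=\log$. In such a market, a trader who moves the price from $x$ to $x'$ has
$$\Delta a=b\log\frac{x'}{x},\qquad \Delta c=b\log\frac{1-x'}{1-x},\qquad\text{and}\qquad \lambda(v_i)=\lambda(p_i)+\log\frac{c_i}{a_i}.\tag{1}$$

## 3 Two Traders

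We begin with an example.

*Example 1* Consider a log market with $b=5$, $p_0=1/2$, $y_1=y_2=10$ and $p_2=0.01$. The traders alternate, starting with trader 1. Solving (1) gives the following prices, to two decimal places.

| $p_1$ | $\pi_1$ | $\pi_2$ | $\pi_3$ | $\pi_4$ |
|---|---|---|---|---|
| 0.80 | 0.71 | 0.12 | 0.49 | 0.41 |
| 0.99 | 0.91 | 0.16 | 0.34 | 0.30 |

The limit exceeds 0.40 in the first case and is below 0.35 in the second. The weighted average proposed by Sethi and Vaughan, $\sum_{i=0}^n y_ip_i/(y_0+Y)$, moves the other way, from 0.42 to 0.50.

After his first trade the moderate optimist has 7.25 in cash, while the extreme optimist has 1.35. Only the former can take much advantage of the low price that follows. No cost function removes this effect.

**Theorem 1** *Let $C$ and $u$ satisfy Assumptions 1 and 2, and let two traders alternate, starting with trader 1. For every $y_1>0$ and $p\in(0,1)$ there are $y_2$ and $p_2$ such that $\bar\pi$ is strictly higher when $p_1=p$ than when $p_1$ is sufficiently close to one.*

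The belief $p$ may be as low as we like. Against a wealthy and determined pessimist, a trader who gives the event one chance in a hundred supports a higher price than one who is almost sure of it. The reason is that bounded loss caps what the latter can buy in his first trade, and he has almost no cash left for another.

The reversal can also be as large as the price range permits, even with equal budgets.

**Proposition 1** *For every $\varepsilon>0$ there is a log market with two alternating traders, equal budgets and $p_0=1/2$, in which raising $p_1$ takes $\bar\pi$ from above $1-\varepsilon$ to below $\varepsilon$.*

## 4 Deep Markets

These reversals require large price movements, which liquidity can prevent.

**Theorem 2** *There is a constant $K$, depending only on $p_0$, such that every log market with $b\ge 2KY$ is monotone. More precisely, for every order, every trader $j$, all beliefs of the others, and all $p_j\ne p_j'$,*
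$$\left|\frac{\bar\pi(p_j')-\bar\pi(p_j)}{p_j'-p_j}-\frac{y_j}{b}\right|\le\frac{KY}{b}\cdot\frac{y_j}{b}.$$

The proof first bounds the total distance traveled by the price, uniformly in the order and the number of traders. This limits the wealth that a change in one belief can shift between traders, so the direct effect dominates.

The requirement that $b$ be proportional to $Y$ cannot be dropped, even when budgets are equal and traders numerous.

*Example 2* Let $n$ be even, $y_i=1$, $b=n/4$ and $p_0=1/2$. Let two blocks of $n/2$ traders play the roles in Example 1. By Lemma 5 in the Appendix, there is an order under which the blocks reproduce its first four trades as closely as we wish. Raising the beliefs in the first block from 0.80 to 0.99 then lowers $\bar\pi$. If we raise them one at a time, some single increase must lower it.

## 5 Large Markets

We now consider log markets in which every budget is one and $b$ is small relative to $n$. Fix $0<\ell<h<1$, and suppose that $p_0$ and all beliefs lie in $[\ell,h]$. Almost all traders belong to two equally large camps, with beliefs $\ell$ and $h$.

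### 5.1 Price Bounds

A trader with belief $r$ has certainty equivalent $e=a^rc^{1-r}$, which never falls. We call its increase his *gain*. The cheapest portfolio with $e=1$ costs
$$E_r(x)=\left(\frac xr\right)^r\left(\frac{1-x}{1-r}\right)^{1-r}$$
at price $x$. Define
$$F(x)=1-\frac{E_\ell(x)+E_h(x)}2,\qquad R(x)=\frac{2x-\ell E_\ell(x)-hE_h(x)}{2F(x)},$$
and let $J=\{x\in[\ell,h]:\ell\le R(x)\le h\}$.

**Lemma 2** *$F$ is positive, and $J$ is a non-degenerate closed interval that $R$ maps increasingly onto $[\ell,h]$. Any compact subset of $(0,1)$ lies in $J$ once $(\ell,h)$ is close enough to $(0,1)$.*

For instance, $J\approx[0.26,0.74]$ when $(\ell,h)=(0.1,0.9)$. The next result shows that $F$ measures the gains from trade, and that $R(\bar\pi)$ is approximately the average belief of those who receive them.

**Lemma 3** *Suppose that $b\le n$ and that the fraction of traders in each camp is within $\varepsilon$ of $1/2$. Let $g_i$ be the total gain of trader $i$, divided by $n$. For every order,*
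$$\sum_i g_iE_{p_i}(\bar\pi)=F(\bar\pi)+O(\varepsilon+b/n),\qquad \sum_i p_ig_iE_{p_i}(\bar\pi)=F(\bar\pi)R(\bar\pi)+O(\varepsilon+b/n),$$
*with constants depending only on $\ell$ and $h$.*

### 5.2 Limiting Prices

Fix $d\ge1$ and call traders $1,\dots,d$ the *inputs*. A *design* specifies a trading order and the beliefs of all other traders. It makes the limiting price a function of $p=(p_1,\dots,p_d)\in[\ell,h]^d$. A sequence of designs indexed by $n$ is *balanced* if the fraction of traders in each camp tends to $1/2$.

**Theorem 3** *Consider log markets with $n$ unit budgets, initial price $p_0\in[\ell,h]$, and liquidity $b_n$, where $b_n\to\infty$ and $b_n\log n/n\to0$. A continuous function $f$ on $[\ell,h]^d$ is the uniform limit of $\bar\pi$ along some balanced sequence of designs if and only if it takes values in $J$.*

Necessity follows from Lemma 3. For sufficiency we use an order with three stages.

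In the first stage each input faces alternating high and low prices. He grows wealthy, and his valuation settles at a nearly affine function of his belief.

In the second stage many small classes of traders, one for each point $s$ of a grid, rebalance against the inputs. The numbers of visits are chosen so that the wealth of class $s$ becomes roughly proportional to $\exp(-T|p-s|^2/2)$, with $T$ large.

In the third stage the classes shuttle between the two camps. The camps trade only at prices close to their own valuations and gain almost nothing. The classes keep their relative sizes up to bounded factors, so nearly all gains go to those with $s$ near $p$. Class $s$ has belief $R(f(s))$, and Lemma 3 then gives $\bar\pi\approx f(p)$.

Since $\ell$ and $h$ may be arbitrarily close, approximate agreement does not ensure monotonicity. When they are far apart, the restriction on values disappears.

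**Corollary 1** *Let $P\subset(0,1)^d$ be compact, let $f:P\to(0,1)$ be continuous, and let $\varepsilon>0$. For all large $n$ there is a design for the log market with $n$ unit budgets, $b=\sqrt n$ and $p_0=1/2$ such that $|\bar\pi(p)-f(p)|<\varepsilon$ on $P$.*

Examples include $f=p_1$, $f=1-p_1$, and the exclusive-or $f=p_1(1-p_2)+p_2(1-p_1)$.

## 6 Conclusions

Repeated access lets a trader's belief affect the price in two ways: through what he wants to hold, and through the wealth that he and others have when they return. The second effect can outweigh the first with only two traders. In large log markets it is flexible enough to approximate any continuous function of a few beliefs, within the bounds set by voluntary trade. A designer can rule this out for all orders by supplying enough liquidity, at a worst-case loss proportional to the total budget.

The orders used in Theorem 3 are long and carefully constructed, and we make no corresponding claim for rotation or random arrival. Which functions arise under those orders is open. So is the extent of Theorem 3 when liquidity is bounded, or lies between $n/\log n$ and $n$.

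## Appendix

*Proof of Lemma 1* As a trader buys, $a$ rises and $c$ falls, so his valuation falls while the price rises. The derivative of his expected utility has the sign of valuation minus price. His valuation tends to zero as $c\to0$ and to one as $a\to0$. The optimum is therefore the unique point at which valuation and price meet. □

*Proof of Theorem 1* Let $A(q)=q-C(q)+C(0)$. This function is strictly increasing and at most $y_0$, and
$$a_1+a_2=Y+A(q),\qquad c_1+c_2=Y+C(0)-C(q).$$
For given budgets, all wealth levels are therefore at most $Y+y_0$, and all prices lie in a compact subset of $(0,1)$ that does not depend on beliefs.

After any trade, valuation equals price. It follows that $a_2\to0$ after each trade of trader 2 as $p_2\to0$, uniformly in $p_1$. Likewise $c_1\to0$ after each trade of trader 1 as $p_1\to1$, uniformly in $p_2$. For small $p_2$ we have $\pi_2\le\pi_1$, so $\pi_4\le\bar\pi\le\pi_3$. In every case $a_1\le y_1+y_0$ after period 1.

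Let $p_1\to1$ and $p_2\to0$. Trader 1 has vanishing cash after both periods 1 and 3, so his trade in period 3 vanishes. Hence
$$A(q_3)\le y_0-y_2+o(1).\tag{2}$$

Now let $p_1=p$. Period 1 leaves trader 1 with cash $c>0$ that does not depend on trader 2. Take $p_2$ small enough, given $y_2$, that $a_2\le1$ after period 2. Suppose that in period 3 trader 1 raised $a_1$ to $a^*=y_1+y_0+1$. The resulting quantity $q$ would satisfy $A(q)\le y_0+2-y_2$, so $q\to-\infty$ as $y_2\to\infty$.

Since $C$ is convex, increasing and bounded below, both the price $C'(q)$ and the cost, which is at most $C(q)-\inf C$, would tend to zero. His valuation would tend to its positive value at $(a^*,c)$. So for large $y_2$ he buys more than this, and
$$A(q_4)>a^*-Y=y_0+1-y_2.$$
Fix such a $y_2$ and compare with (2). □

*Proof of Proposition 1* Take unit budgets. Here $A=b\log(2\pi)$ and $y_0=b\log2$. By (2), $\bar\pi\le e^{-1/b}+o(1)$ as $p_1\to1$ and $p_2\to0$.

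Now fix $p_1=p>1/2>p_2$. No price exceeds $p$, so each trade costs trader 1 at most $-b\log(1-p)$. Also $a_1\le2+b\log2$. For small $b$ we thus have $c_1/a_1\ge1/3$ after period 3, and (1) gives $\lambda(\pi_3)\ge\lambda(p)-\log3$. As $p_2\to0$, $a_2$ vanishes after both periods 2 and 4, so $\pi_4-\pi_3\to0$.

Choose $p$ close to one, then $b$ small, then $p_2$ small. □

*Proof of Theorem 2* Rescale so that $b=1$ and $Y$ is small. Constants depend only on $p_0$. By (1),
$$\sum_i a_i=Y+\log\frac{\pi}{p_0},\qquad \sum_i c_i=Y+\log\frac{1-\pi}{1-p_0}.$$
Both sums are positive, so $\pi=p_0+O(Y)$ and $\sum_i(a_i+c_i)=O(Y)$ at all times.

We first bound $V=\sum_t|\pi_t-\pi_{t-1}|$. Let $\psi_i(x)=p_i(1-x)c_i-(1-p_i)xa_i$, which vanishes at $x=v_i$. If $i$ moves the price from $x$ to $x'$, then before the trade
$$\psi_i(x)=\big(p_ic_i+(1-p_i)a_i\big)(x'-x)+(1-p_i)x'\Delta a-p_i(1-x')\Delta c.$$
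All three terms have the sign of $x'-x$, and $|\Delta a|,|\Delta c|\ge|x'-x|$. So the trade reduces $|\psi_i(\pi)|$ by at least $\min\{x',1-x'\}|x'-x|$. It raises the other traders' terms by $O(Y)|x'-x|$ in total. For small $Y$, the sum $\sum_i|\psi_i(\pi)|$ therefore falls by at least a constant times $|x'-x|$. It starts at no more than $Y$, so $V=O(Y)$.

Let $m_i=c_i+\pi z_i$. Along the price path, including the trader's own trades, $dm_i=z_i\,d\pi$, and $|z_i|=O(m_i)$. Hence $m_i=y_i(1+O(Y))$ at all times.

Each trade is a smooth function of beliefs and the previous state. Let dots denote derivatives with respect to $p_j$, and put $\mu_{i,t}=\dot c_{i,t}+\pi_t\dot z_{i,t}$. Differentiating the payment rule gives
$$\mu_{i,t}-\mu_{i,t-1}=\big(\dot z_{i,t-1}-\mathbf 1_{k(t)=i}\,\dot q_{t-1}\big)(\pi_t-\pi_{t-1}).$$
Fix a horizon by which $j$ has traded, and let $Z=\sum_i\max_t|\dot z_{i,t}|$, with maxima taken up to this horizon. Then $|\dot q_t|\le Z$ and $\sum_i\max_t|\mu_{i,t}|\le2VZ$.

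Just after $i$ trades, $\sigma(\pi)z_i=m_i(p_i-\pi)$. Since $\dot\pi=\sigma(\pi)\dot q$, differentiation gives
$$\dot z_i=\mathbf 1_{i=j}\,m_j/\sigma(\pi)+O(|\mu_i|+y_iZ).$$
The value of $\dot z_i$ is zero before his first trade and constant between trades. Summing over $i$ gives $Z=O(y_j)+O(YZ)$, so $Z=O(y_j)$. At the horizon, therefore,
$$\dot q=\sum_i\dot z_i=\frac{y_j(1+O(Y))}{\sigma(p_0)},\qquad \dot\pi=y_j(1+O(Y)).$$
Integrate in $p_j$ and let the horizon tend to infinity. □

*Proof of Lemma 2* Each $E_r$ is strictly concave, has maximum one at $r$, and satisfies $\sigma E_r'=(r-x)E_r$. So $F>0$, $F''>0$, and $R=x+\sigma F'/F$. This gives $R(\ell)<\ell$, $R(h)>h$, and
$$\sigma R'=R(1-R)+\sigma^2F''/F.$$
Thus $R'>0$ wherever $R\in[0,1]$, and $R$ crosses each level in $[\ell,h]$ exactly once. As $(\ell,h)\to(0,1)$ we have $E_\ell(x)\to1-x$ and $E_h(x)\to x$. Hence $R(x)\to x$ uniformly on compact sets. □

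From here on we consider log markets with equal budgets and with $p_0$ and all beliefs in $[\ell,h]$. All prices and valuations then lie in $[\ell,h]$. We divide all amounts by $n$, so that budgets are $1/n$ and liquidity is $\beta=b/n\le1$. Unless otherwise stated, constants in $O(\cdot)$ and $\asymp$ depend only on $\ell$ and $h$. At all times
$$\sum_i a_i=1+O(\beta),\qquad\sum_i c_i=1+O(\beta).\tag{3}$$

A trader with belief $r$, certainty equivalent $e$ and valuation $v$ holds
$$a=\frac{r\,eE_r(v)}{v},\qquad c=\frac{(1-r)\,eE_r(v)}{1-v},\tag{4}$$
so $a\asymp c\asymp e$. At price $x$ this portfolio is worth $eE_r(x)\Gamma_r(v,x)$, where
$$\Gamma_r(v,x)=\frac{E_r(v)}{E_r(x)}\left(\frac{rx}{v}+\frac{(1-r)(1-x)}{1-v}\right).$$
The function $x\mapsto E_r(x)\Gamma_r(v,x)$ is the tangent to $E_r$ at $v$, so
$$1\le\Gamma_r(v,x)\le1+O((x-v)^2).\tag{5}$$
Direct multiplication gives
$$\Gamma_r(v,x)\Gamma_r(x,v)=1+\frac{\sigma(r)(x-v)^2}{\sigma(x)\sigma(v)}.\tag{6}$$

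*Proof of Lemma 3* Certainty equivalents are increasing and bounded, and every valuation tends to $\bar\pi$. In the limit, (3) and (4) give
$$\sum_ie_iE_{p_i}(\bar\pi)=1+O(\beta),\qquad\sum_ip_ie_iE_{p_i}(\bar\pi)=\bar\pi+O(\beta).$$
Substitute $e_i=1/n+g_i$ and use the definitions of $F$ and $R$. □

Three further lemmas are needed for Theorem 3.

**Lemma 4** *Suppose that a trader with belief $r$, certainty equivalent $e$ and valuation $v$ moves the price from $x$ to $x'$, trading $\rho\ge0$ units and reaching certainty equivalent $e'$. Then*

1. $\rho\asymp\beta|x'-x|\asymp e|x'-v|\asymp\min\{e,\beta\}|v-x|$;
2. $e'-e\asymp\min\{e,\beta\}(v-x)^2$;
3. $\log(e'/e)=\log\Gamma_r(v,x')+O(e/\beta)$.

*Proof* We have $\rho=\beta|\lambda(x')-\lambda(x)|$. Since $a$ and $c$ move in opposite directions, $|\lambda(x')-\lambda(v)|=|\Delta\log a|+|\Delta\log c|$. So $a$, $c$ and $e$ change by bounded factors. As $|\Delta a|\asymp|\Delta c|\asymp\rho$, we get $|x'-v|\asymp\rho/e$. Part 1 follows because $x'$ lies between $x$ and $v$.

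Along the trade, (4) shows that $e$ grows per unit traded at a rate comparable to the current gap between valuation and price. By part 1, this gap is comparable to the remaining volume divided by $\min\{e,\beta\}$. Integrating gives part 2.

Finally, the values of the old and new portfolios at price $x'$ differ by $O(\rho|x'-x|)=O(e^2/\beta)$. This gives part 3. □

A *block* is a set of traders with a common belief. In an *idealized* process, a block is called to the market as a single trader who holds its members' combined portfolio.

**Lemma 5** *Fix $n$ and a finite sequence of calls to disjoint blocks and individual traders. Replace each call to a block by $Q$ passes through its members. As $Q\to\infty$, the final price and combined portfolios converge to those of the idealized process, and each member's valuation converges to that of his block. Convergence is uniform in beliefs in $[\ell,h]$.*

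*Proof* Constants here may depend on $n$ and $\beta$. Total gains are bounded, so one of the $Q$ passes has total gain $O(1/Q)$. By Lemma 4, at the end of that pass the price and all members' valuations lie in an interval of length $O(Q^{-1/2})$. By Lemma 1 they remain there for the rest of the call.

The valuation of the combined portfolio lies in the same interval, because $\sum c_i/\sum a_i$ lies between the ratios $c_i/a_i$. That portfolio has changed as it would in a single trade of the same net size. The log odds of the price minus those of its valuation increase at rate at least $1/\beta$ in this size. So the net trade is within $O(Q^{-1/2})$ of the idealized one.

The idealized trade is uniformly continuous on the compact set of relevant beliefs and states, and induction on the calls completes the proof. □

A set of traders $i_1,\dots,i_N$ *visits a host* when the order is: host, $i_1$, host, $i_2$, …, $i_N$, host.

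**Lemma 6** *Let $n\to\infty$ with $\beta\to0$. Suppose that the host's certainty equivalent is at least a constant $e_0>0$ and that the visitors' are uniformly $o(\beta)$. Let $W$ be the visitors' total initial certainty equivalent, and $g=O(W)$ their total gain. Then the host gains $o(1)$. His valuation, and all prices from his first trade on, stay within $O(\sqrt{Wg}/e_0)+o(1)$ of his initial valuation.*

*Proof* We apply Lemma 4 throughout. The host's first trade has volume and gain $O(\beta)$. A visitor who trades $\rho_i=O(e_i)$ units moves the price $O(\rho_i/\beta)=o(1)$ away from the host's valuation. The host's reply has volume $O(\rho_i)$ and gain $O(\rho_i^2/\beta)$, and changes his valuation by $O(\rho_i/e_0)$.

These gains sum to $o(1)$, since $W=O(1)$. If visitor $i$ gains $g_i$, then $\rho_i=O(\sqrt{e_ig_i})$. So $\sum_i\rho_i=O(\sqrt{Wg})$ by the Cauchy–Schwarz inequality. □

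*Proof of Theorem 3* Along a balanced sequence, Lemma 3 shows that the distance from $R(\bar\pi)$ to $[\ell,h]$ tends to zero. Since $\bar\pi\in[\ell,h]$, any limit lies in $J$.

Conversely, let $f$ take values in $J$ and fix a small $\varepsilon>0$. For all large $n$ we construct a design in which each camp holds a fraction $1/2-O(\varepsilon)$ of the traders, and
$$|R(\bar\pi(p))-R(f(p))|=O(\varepsilon)\quad\text{for all }p,\tag{7}$$
with constants depending only on $\ell$ and $h$. This suffices. Let $\varepsilon\to0$ slowly with $n$, and use compactness together with the fact that $R$ takes each value in $[\ell,h]$ only once.

*The traders.* Choose $\xi>0$ such that $|R(f(p))-R(f(s))|\le\varepsilon$ whenever $|p-s|\le2\xi$. Choose points $s_1,\dots,s_M\in[\ell,h]^d$ such that every $p$ is within $\xi$ of one of them. Let $r_j=R(f(s_j))$ and $x_0=(\ell+h)/2$.

We will choose parameters $\delta,\eta,T,w,\theta,S$ in that order, with $T$ and $S$ large and the others small, and then let $n$ be large. Besides the inputs, the market contains:

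- four auxiliary blocks of $\lfloor\varepsilon n\rfloor$ traders each, with beliefs $x_0+\eta$, $x_0-\eta$, $\ell$ and $h$;
- $M$ classes of $\lfloor\theta n\rfloor$ traders each, where class $j$ has belief $r_j$ and $M\theta\le\varepsilon$;
- two blocks $L$ and $H$ with beliefs $\ell$ and $h$, which share the remaining traders as evenly as possible.

We first analyze the idealized process. In the three stages below, constants (including $K$ and $K_1$) may depend on $\ell,h,d,\varepsilon,M$ and, once it is chosen, $\delta$. They do not depend on the later parameters or on $p$. Terms $o(1)$ vanish as $n\to\infty$, uniformly in $p$.

Members of classes trade a number of times that does not depend on $n$. Their certainty equivalents therefore remain of order $1/n$, which is $o(\beta)$ because $b\to\infty$. So Lemma 6 applies to all their visits.

*Stage 1.* For each input $i$ in turn, repeat the following cycle $N=\lfloor w/\beta\rfloor$ times: the block with belief $x_0+\eta$, input $i$, the block with belief $x_0-\eta$, input $i$.

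Each call has volume and gain $O(\beta)$, so total volume and gains are $O(w)$. For small $w$, the two blocks' valuations therefore stay within $\eta^3$ of their beliefs. The input's first trade moves the price by $o(1)$, and from then on his valuation $v$ is within $2\eta$ of $x_0$.

In each cycle he faces at least one price that differs from his valuation by $\eta/2$ or more. By Lemma 4 he gains at least $\eta^2\min\{e,\beta\}/K$ per cycle. Hence $e$ reaches $\beta$ within $O(\eta^{-2}\log b)$ cycles, which is $o(N)$ because $\beta\log b\to0$. For any fixed $\kappa\in(0,1)$ and large $n$, it follows that in cycle $t\in[\kappa N,N]$
$$\eta^2\beta t/K\le e\le K\beta t.$$

In these cycles $\beta/e=o(1)$, so $v$ changes by $o(1)$ per trade. By (1) and (4), one cycle changes $\lambda(v)$ by
$$\frac{\beta}{eE_{p_i}(v)}\big(\Phi(v)+O(\eta^3)\big),$$
where
$$\Phi(v)=\frac{1-v}{1-p_i}\log\frac{(1-v)^2}{(1-x_0)^2-\eta^2}-\frac{v}{p_i}\log\frac{v^2}{x_0^2-\eta^2}.$$
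Put
$$\varphi_i=x_0+\eta^2\,\frac{p_i+x_0-1}{2\sigma(x_0)}.$$
Expanding around $x_0$ gives
$$\sigma(p_i)\Phi(v)=-2(v-\varphi_i)+O\big((v-x_0)^2+\eta^3\big)=-(2+O(\eta))(v-\varphi_i)+O(\eta^3).$$

For small $\eta$ there is thus a constant $K_1$ with the following property. Whenever $|v-\varphi_i|>K_1\eta^3$, cycle $t$ moves $\lambda(v)$ toward $\lambda(\varphi_i)$ by at least $\eta^3/t$. The sum of $1/t$ over these cycles is $\log(1/\kappa)+o(1)$. Taking $\kappa$ small shows that $v$ must come within $K_1\eta^3$ of $\varphi_i$. Steps are $o(1)$, so it then stays within $K_1\eta^3+o(1)$.

At the end of the stage, input $i$ has
$$v_i=\varphi_i+O(\eta^3),\qquad e_i\ge\eta^2w/K.\tag{8}$$

*Stage 2.* Let $L'$ and $H'$ be the auxiliary blocks with beliefs $\ell$ and $h$, and put
$$\gamma_j(x)=\log\left(1+\frac{\sigma(r_j)(x-\ell)^2}{\sigma(x)\sigma(\ell)}\right).$$
Since $\gamma_j'(x_0)\asymp1$, equation (8) gives
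$$\gamma_j(v_i)=\alpha_j+\eta^2\zeta_jp_i+O(\eta^3),$$
where $\alpha_j$ and $\zeta_j\asymp1$ do not depend on $p$. Define
$$n_{ji}=\left\lfloor\frac{Ts_{ji}}{\eta^2\zeta_j}\right\rfloor,\qquad n_{j0}=\left\lfloor\frac{\Lambda-\alpha_j\sum_{i=1}^dn_{ji}-T|s_j|^2/2}{\gamma_j(h)}\right\rfloor,$$
with $\Lambda$ large enough that every $n_{j0}\ge0$.

Each class $j$ first visits $L'$. For each input $i$ it then makes $n_{ji}$ round trips, each a visit to $i$ followed by a visit to $L'$. Finally it makes $n_{j0}$ round trips to $H'$ and back to $L'$.

The number of visits does not depend on $\theta$. By taking $\theta$ small we keep the classes' total certainty equivalent below $\delta$. By (8) and Lemma 6, we can also keep the hosts' valuations as close to their starting values as we wish. Lemma 4(3) and (6) then show that a round trip to a host with starting valuation $x$ adds $\gamma_j(x)$ to each member's $\log e$, with total error $O(1)$ over the stage.

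Each member of class $j$ therefore ends with
$$\begin{aligned}\log e&=\Lambda-\log n+Ts_j\cdot p-T|s_j|^2/2+O(1+T\eta)\\&=B(p)-T|p-s_j|^2/2+O(1+T\eta),\end{aligned}\tag{9}$$
where $B(p)$ is the same for all classes.

*Stage 3.* Let $\gamma^*=\max_j\gamma_j(h)$. There are $S$ rounds. In round $t$, each class $j$ in turn makes
$$\lfloor t\gamma^*/\gamma_j(h)\rfloor-\lfloor(t-1)\gamma^*/\gamma_j(h)\rfloor$$
round trips, each a visit to $H$ followed by a visit to $L$. This number is at least one and is $O(1)$.

Let $W_t$ be the classes' total certainty equivalent after round $t$, so that $\theta/2\le W_0<\delta$. Let $\tau$ be the first round with $W_\tau\ge\delta$.

Put $D_t=\sum_{s<t}W_s$. By Lemma 6, the prices in round $t$ at visits to $H$ and $L$ are within $O(D_t)+o(1)$ of $h$ and $\ell$ respectively. While this error is below $(h-\ell)/3$, Lemma 4 shows that every member's certainty equivalent grows by a factor of at least $1+1/K$ per round.

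If such growth has held before a round $t\le\tau$, then $D_t=O(W_{t-1})=O(\delta)$. We fix $\delta$ small enough that the growth then holds in round $t$ as well. By induction it holds up to $\tau$. Hence $\tau=O(\log(1/\theta))$, and we take $S$ larger than this bound. Moreover $\sum_{t\le\tau}D_t=O(1)$. By Lemma 4(3) and (6), the first $\tau$ rounds add $\tau\gamma^*+O(1)$ to every member's $\log e$.

For $t>\tau$, let $G_t=W_t-W_{t-1}$. By (3), $\sum_tG_t=O(1)$. By Lemma 6, throughout round $t$ the valuations of $H$ and $L$, and the prices at visits to them, stay within $O(\sqrt{G_t})+o(1)$ of these valuations' values at the start of the round.

Let $\Delta_t$ be the distance between those starting values. When a member visits $L$, the price differs from his valuation by at least $\Delta_t-O(\sqrt{G_t})-o(1)$. Since $W_{t-1}\ge\delta$, Lemma 4(2) gives $\Delta_t=O(\sqrt{G_t})+o(1)$.

So in round $t$ the valuations of $H$ and $L$, and all prices at which members trade, lie in an interval $I_t$ of length $O(\sqrt{G_t})+o(1)$. Consecutive intervals intersect. By Lemma 4(2), each member's $\log e$ rises by $O(G_{t-1}+G_t)+o(1)$ in each round $t\ge\tau+2$. It rises by $O(1)$ in round $\tau+1$. These increments sum to $O(1)$.

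We draw two conclusions.

First, (9) still holds at the end of the stage, with $B(p)$ replaced by $B(p)+\tau\gamma^*$. Some class has $|p-s_j|\le\xi$, and total certainty equivalent is $O(1)$. So the classes with $|p-s_j|>2\xi$ have total certainty equivalent at most
$$\exp\big(-3T\xi^2/2+O(1+T\eta)\big).$$
This is below $\varepsilon$ if $\eta$ is small and $T$ is then taken large.

Second, some round $t>\tau$ has $G_t=O(1/(S-\tau))$. At its end the price and the valuations of $H$, $L$ and all class members lie in $I_t$. By Lemma 1 they remain there until the end of the stage. For large $S$ and $n$, all these valuations therefore finish within $\varepsilon$ of the final price $x$.

*Completion.* From here on, constants depend only on $\ell$ and $h$. By Lemma 6 and the bound in Stage 1, the inputs and the six blocks have gained at most $\varepsilon$ in total, provided $w$ is small and $n$ is large.

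Use Lemma 5 to replace block calls by individual trades, and follow the three stages with perpetual rotation through all traders. This order satisfies Assumption 3 and does not depend on $p$. The members of a block have total certainty equivalent no greater than that of their combined portfolio, and the two are equal initially. So the preceding bounds hold in the actual market, up to an arbitrarily small error.

It remains to bound the gains made during rotation. At its start, the inputs and auxiliary blocks have total certainty equivalent $O(\varepsilon)$, and all other valuations are within $O(\varepsilon)$ of $x$. Hence $\sum_ie_i(v_i-x)^2=O(\varepsilon)$. By (3), the total value of all portfolios at price $x$ is always $1+O(\beta)$. Applying (5) at the start of rotation and at any later date, with later certainty equivalents $e_i'$, gives
$$\sum_i(e_i'-e_i)E_{p_i}(x)=O(\varepsilon+\beta).$$

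Thus all but $O(\varepsilon)$ of total gains go to classes with $|p-s_j|\le2\xi$. Their beliefs are within $\varepsilon$ of $R(f(p))$. Since $F$ is bounded away from zero on $[\ell,h]$, Lemma 3 gives (7). □

*Proof of Corollary 1* By Lemma 2, choose $\ell<1/2<h$ so that $P\subset[\ell,h]^d$ and $f(P)\subset J$. Extend $f$ continuously to $[\ell,h]^d$ with values in $J$, using Tietze's theorem, and apply Theorem 3. □
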